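\documentclass[12pt,a4paper]{article}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{mathabx}
\usepackage[round]{natbib}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\ip}[1]{\lfloor #1 \rfloor}
\newcommand{\vep}{\varepsilon}
\newcommand{\p}{\overset{\Pr^*}{\to}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\title{An elementary proof of the sequential multiplier central limit theorem for change-point detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sequential multiplier central limit theorem of Holmes, Kojadinovic and Quessy is proved directly from the definition of a Donsker class. A single elementary maximal inequality reduces it to the invariance principle for finite-dimensional random walks. No symmetrization, Hoffmann-J{\o}rgensen inequality or law of the iterated logarithm is needed. The ordinary multiplier central limit theorem and the weak convergence of the sequential empirical process, which the original proof quotes, are obtained along the way, and the assumption of a square-integrable envelope is removed. Finally, short proofs are given of the two accompanying theorems on change-point detection.
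\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations in $\R^d$. This note concerns the limit theory behind nonparametric tests of
$$
H_0 : \mbox{all the } X_i \mbox{ have the same law } P_0
$$
against
$$
H_1 : X_i \mbox{ has law } P_1 \mbox{ for } i \le k^\star \mbox{ and law } P_2 \neq P_1 \mbox{ for } i > k^\star,
$$
where the laws and the integer $1 \le k^\star < n$ are unknown. \cite{GomHor99} compared empirical c.d.f.s on either side of each candidate change-point and calibrated the comparison with random multipliers. \cite{HKQ13} extended the method to Donsker classes of functions. Their main result, Theorem~1 of that paper, is a multiplier central limit theorem for the sequential empirical process.

Its proof draws on three bodies of work. The first is the ordinary multiplier central limit theorem \citep[Theorem~2.9.2]{vanWel96}, which rests on symmetrization, on a multiplier inequality, and on the passage from convergence in probability to convergence in mean through the Hoffmann-J{\o}rgensen inequality. The sharper multiplier inequality of \citet[Section~2.3.2]{HanWel19} can replace the second of these ingredients, but the other two remain. The second body of work is the limit theory of the sequential empirical process \citep[Theorem~2.12.1]{vanWel96}. The third is the law of the iterated logarithm for empirical processes \citep{DudPhi83}, for which a square-integrable envelope is assumed. Later results on sequential and multiplier processes allow serial dependence, but concern particular classes of functions \citep[e.g.][]{BucKoj16} or impose moment or entropy conditions \citep[e.g.][]{SchSte24,PalNag25}. They do not cover an arbitrary Donsker class.

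The proof given here uses none of the three. It starts from the observation that deleting steps from a random walk, independently of their values, leaves a shorter random walk with the same step distribution. A nonnegative multiplier is an integral of indicators, so the \emph{whole path} of the weighted walk is an integral of such thinned paths. A bound on the expected running maximum of the unweighted walk therefore takes care of the time parameter and the multipliers together, and such a bound follows in a few lines from the Donsker property.

The individual devices are classical. The decomposition of multipliers into indicators is used in \citet[Chapter~10]{LedTal91} to prove the non-sequential multiplier inequality, which goes back to Pisier and Fernique \citep[see also][]{GinZin84}; this is the closest earlier argument that we know. The use of independent blocks to extract tail bounds from the central limit property can be found in the same chapter, and our stopping argument is Ottaviani's. Our contribution is to apply these devices to the running maximum from the outset, which merges the separate limit theorems above into one short argument.

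Section~\ref{theory} lists the background facts and states the theorems. Section~\ref{comparison} compares the two proofs. The complete arguments are in the appendix.

\section{Theoretical results}
\label{theory}

\subsection{Notation and setting}

Let $X_1,X_2,\dots$ be i.i.d.\ with law $P$. Independently of them, let $\xi_1,\xi_2,\dots$ be i.i.d.\ with mean~0, variance~1 and
$$
\|\xi_1\|_{2,1} = \int_0^\infty \{\Pr(|\xi_1|>u)\}^{1/2} \, \dd u < \infty.
$$
We follow the conventions of \cite{vanWel96}: independent variables are coordinates of a product space, $\Pr^*$ and $\E^*$ are outer probability and outer expectation, and $\leadsto$ is weak convergence of possibly nonmeasurable maps. The conclusions below carry over to any other realization of the variables, because composition with a measure-preserving map cannot increase an outer expectation.

For a set $T$, the space $\ell^\infty(T)$ of bounded real functions on $T$ carries the supremum norm $\|\cdot\|_T$. Given a class $\FF$ of measurable real functions, we identify a measure $Q$ with the map $f \mapsto Qf = \int f \dd Q$ on $\FF$, and put
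$$
Y_i = \delta_{X_i} - P, \qquad S_k = \sum_{i=1}^k Y_i, \qquad \P_k = \frac1k \sum_{i=1}^k \delta_{X_i}, \qquad \G_k = \frac{S_k}{\sqrt k}.
$$
Empty sums and averages are zero. The class $\FF \subset L^2(P)$ is \emph{$P$-Donsker} if the $\G_n$ take values in $\ell^\infty(\FF)$ and converge weakly there to a tight limit.

Besides the portmanteau, continuous mapping and Slutsky theorems, we use only the following textbook facts.

\begin{description}
\item[(F1)] \emph{Weak convergence in $\ell^\infty(T)$.} Processes $\V_n$ with bounded paths on $T$ converge weakly to a tight limit if and only if their finite-dimensional distributions converge and, for all $\vep,\eta>0$, there is a map $\pi:T \to T$ with finite range such that
$$
\limsup_{n\to\infty} \Pr^*( \|\V_n - \V_n \circ \pi\|_T > \vep ) < \eta.
$$
The finite-dimensional limits determine the limit law. This is the finite-partition criterion \citep[Theorem~18.14]{van98}, with one point chosen in each cell.

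\item[(F2)] \emph{Donsker's invariance principle.} If $U_1,U_2,\dots$ are i.i.d.\ centered square-integrable vectors in $\R^q$, then $s \mapsto n^{-1/2} \sum_{i \le ns} U_i$ converges weakly, for the uniform norm on $[0,1]$, to a Brownian motion with the covariance matrix of $U_1$. The limit is tight.

\item[(F3)] \emph{Measurable covers.} Every map $W \ge 0$ on the probability space has an almost surely smallest measurable majorant $W^*$, and $\E^* W = \E W^*$ and $\Pr^*(W>x) = \Pr(W^*>x)$. If $W$ depends only on some of the coordinates, then $W^*$ may be computed on the corresponding factors \citep[Section~1.2]{vanWel96}. By minimality, covers are subadditive and commute with finite maxima, almost surely.
\end{description}

\subsection{The sequential multiplier central limit theorem}

For $s \in [0,1]$, define the following elements of $\ell^\infty(\FF)$:
\begin{align*}
\Z_n(s) &= \frac{1}{\sqrt n} \sum_{i=1}^{\ip{ns}} Y_i, &
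\widetilde\Z_n(s) &= \frac{1}{\sqrt n} \sum_{i=1}^{\ip{ns}} \xi_i Y_i, \\
\widehat\Z_n(s) &= \frac{1}{\sqrt n} \sum_{i=1}^{\ip{ns}} \xi_i (\delta_{X_i} - \P_{\ip{ns}}), &
\widecheck\Z_n(s) &= \frac{1}{\sqrt n} \sum_{i=1}^{\ip{ns}} \xi_i (\delta_{X_i} - \P_n).
\end{align*}
We view them as processes indexed by $(s,f) \in [0,1] \times \FF$. A \emph{$P$-Kiefer--M\"uller process} is a tight centered Gaussian element of $\ell^\infty([0,1]\times\FF)$ whose covariance at $(s,f)$ and $(s',g)$ is $(s \wedge s')(Pfg - Pf\,Pg)$.

The next statement is Theorem~1 of \cite{HKQ13} without its envelope assumption.

\begin{thm}
\label{main}
If $\FF$ is $P$-Donsker, then
$$
(\Z_n,\widetilde\Z_n,\widehat\Z_n,\widecheck\Z_n) \leadsto (\Z_P,\Z_P',\Z_P',\Z_P') \qquad \mbox{in } \{\ell^\infty([0,1]\times\FF)\}^4,
$$
where $\Z_P$ and $\Z_P'$ are independent $P$-Kiefer--M\"uller processes.
\end{thm}

\subsection{Application to change-point detection}

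Write $\lambda_n(s) = \ip{ns}/n$, and let $\P^\star_{n-k}$ be the empirical measure of $X_{k+1},\dots,X_n$. The test statistics of \cite{HKQ13} are built from
$$
\D_n(s) = \sqrt n \, \lambda_n(s) \{1-\lambda_n(s)\} ( \P_{\ip{ns}} - \P^\star_{n-\ip{ns}} ),
$$
and their replicates from either
$$
\widecheck\D_n(s) = \widecheck\Z_n(s) - \lambda_n(s) \widecheck\Z_n(1)
$$
or
$$
\widehat\D_n(s) = \{1-\lambda_n(s)\} \widehat\Z_n(s) - \frac{\lambda_n(s)}{\sqrt n} \sum_{i=\ip{ns}+1}^n \xi_i ( \delta_{X_i} - \P^\star_{n-\ip{ns}} ).
$$
Theorems~2 and~3 of that paper, which describe these processes under the two hypotheses, also hold without an envelope. Real maps $W_n$ are called \emph{bounded in outer probability} if $\sup_n \Pr^*(|W_n|>x) \to 0$ as $x \to \infty$.

\begin{thm}
\label{null}
Under $H_0$, if $\FF$ is $P_0$-Donsker, then $(\D_n,\widehat\D_n,\widecheck\D_n) \leadsto (\D_{P_0},\D_{P_0}',\D_{P_0}')$ in $\{\ell^\infty([0,1]\times\FF)\}^3$, where $\D_{P_0}$ and $\D_{P_0}'$ are independent copies of $s \mapsto \Z_{P_0}(s) - s\Z_{P_0}(1)$.
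\end{thm}

\begin{thm}
\label{alt}
Under $H_1$ with $k^\star = \ip{nt}$, $0<t<1$, if $\FF$ is Donsker for both $P_1$ and $P_2$, then
\begin{enumerate}[(i)]
\item $\sup_{s\in[0,1]} \| n^{-1/2}\D_n(s) - (s\wedge t)\{1-(s\vee t)\}(P_1-P_2) \|_\FF \p 0$,
\item $\sup_{s\in[0,1]} \|\widehat\D_n(s)\|_\FF$ is bounded in outer probability,
\item $\widecheck\D_n$ has a tight weak limit in $\ell^\infty([0,1]\times\FF)$.
\end{enumerate}
\end{thm}

\section{Comparison and concluding remarks}
\label{comparison}

In the original proof of Theorem~\ref{main}, the tightness of $\Z_n$ is quoted from Theorem~2.12.1 of \cite{vanWel96}. That of $\widetilde\Z_n$ comes from the multiplier central limit theorem and an adaptation of the proof of Theorem~2.12.1. The difference $\widetilde\Z_n - \widehat\Z_n$ is controlled by two laws of the iterated logarithm. One could avoid the adaptation by applying Theorem~2.12.1 to the functions $(x,\xi) \mapsto \xi\{f(x)-Pf\}$, but the work would still lie in the quoted theorems.

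Here, Lemma~\ref{maximal} below performs all three tasks, and its proof uses only independence, the triangle inequality and Jensen's inequality. Oscillations in time need no separate estimate, since they are examined only after $\FF$ has been replaced by a finite set. The direct halves of the two quoted central limit theorems are recovered from Theorem~\ref{main} by keeping the first component, or by setting $s=1$.

Finally, the remaining assumptions are sharp. The Donsker property is part of the conclusion, and the condition $\|\xi_1\|_{2,1}<\infty$ cannot be weakened in general, even for $s=1$ \citep{LedTal86}.

\appendix

\section{Proofs}

Throughout, $B_n(s) = n^{-1/2}\sum_{i \le ns} \xi_i$. By (F2), $\sup_s |B_n(s)|$ is bounded in probability.

\subsection{Proof of Theorem~\ref{main}}

We begin with the maximal inequality.

\begin{lem}
\label{maximal}
Let $\|\cdot\|$ be a seminorm on $\ell^\infty(\FF)$, and let $a,b>0$ satisfy
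\begin{equation}
\label{hyp}
\Pr^*( \|S_k\| > a + b\sqrt k ) \le 1/3 \qquad \mbox{for all } k \ge 1.
\end{equation}
Then, for all $n \ge 1$,
\begin{align}
\label{plain}
\E^* \max_{k\le n} \|S_k\| &\le 12 (a + b\sqrt n), \\
\label{weighted}
\E^* \max_{k\le n} \Big\| \sum_{i=1}^k \xi_i Y_i \Big\| &\le 24 \Big( a \, \E\max_{i\le n}|\xi_i| + b \, \|\xi_1\|_{2,1} \sqrt n \Big).
\end{align}
\end{lem}

\begin{proof}
Put $c_n = a + b\sqrt n$. For a finite set $I$ of indices, let
$$
M_I = \Big( \max_k \Big\| \sum_{i\in I,\, i\le k} Y_i \Big\| \Big)^*,
$$
and write $M_n$ for $M_{\{1,\dots,n\}}$. By (F3), $M_I$ is a measurable function of $(X_i)_{i\in I}$ and has the law of $M_{|I|}$.

Let $\tau$ be the first $k$ such that $\|S_k\|^* > 2c_n$. For $k \le n$, the event $\{\tau=k\}$ is independent of $\{\|S_n-S_k\|^* \le c_n\}$, whose probability is at least $2/3$. Together, the two events force $\|S_n\|^* > c_n$. Summing over $k$ gives $\frac23 \Pr(\tau \le n) \le \frac13$, that is,
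$$
\Pr(M_n \le 2c_n) \ge 1/2 \qquad \mbox{for all } n.
$$

Next, let $j \ge 1$ be an integer and cut $\{1,\dots,j^2n\}$ into $j^2$ consecutive blocks $I$ of length~$n$. The corresponding $M_I$ are independent copies of $M_n$, each at most $2M_{j^2n}$. Since $c_{j^2n} \le jc_n$, the probability $q_j = \Pr(M_n > 4jc_n)$ satisfies
$$
e^{-j^2 q_j} \ge (1-q_j)^{j^2} \ge \Pr( M_{j^2n} \le 2jc_n ) \ge 1/2.
$$
Hence $q_j \le j^{-2}$ and $\E M_n \le 4c_n (1+\sum_{j\ge1} q_j) \le 12 c_n$, which is~(\ref{plain}).

Finally, for $u>0$, let $I(u) = \{ i\le n : \xi_i > u\}$. The positive part of $\xi_i$ is $\xi_i^+ = \int_0^\infty \1\{i\in I(u)\} \,\dd u$, so the triangle inequality gives
$$
\max_{k\le n} \Big\| \sum_{i=1}^k \xi_i^+ Y_i \Big\|
= \max_{k\le n} \Big\| \int_0^\infty \sum_{i\in I(u),\, i\le k} Y_i \, \dd u \Big\|
\le \int_0^\infty M_{I(u)} \, \dd u .
$$
As $I(u)$ takes finitely many values, these integrals are finite sums and $M_{I(u)}$ is jointly measurable. Conditioning on the multipliers, and using $M_\emptyset = 0$, (\ref{plain}) and Jensen's inequality, we get
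\begin{align*}
\E M_{I(u)} &\le 12 \, \E\big[ a \1\{I(u)\neq\emptyset\} + b |I(u)|^{1/2} \big] \\
&\le 12 \Big[ a \, \Pr\Big(\max_{i\le n}|\xi_i|>u\Big) + b \{ n \Pr(|\xi_1|>u) \}^{1/2} \Big].
\end{align*}
Integrating over $u$ and adding the same bound for the negative parts yields~(\ref{weighted}).
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{main}.]
Note first that $\|Y_1\|_\FF^* < \infty$ almost surely. Indeed, $Y_{n+1} = S_{n+1}-S_n$ is a copy of $Y_1$, and $\Pr(\|S_n\|_\FF^* = \infty) \to 0$ because $\G_n$ converges weakly. Consequently, a seminorm $\|\cdot\| \le 2\|\cdot\|_\FF$ satisfies~(\ref{hyp}) as soon as
\begin{equation}
\label{asym}
\limsup_{n\to\infty} \Pr^*( \|\G_n\| > b ) < 1/3 :
\end{equation}
this covers all large $k$, and a large $a$ covers the finitely many others.

\smallskip
\emph{Finite classes.} Regard $\V_n = (\Z_n,\widetilde\Z_n,B_n)$ as one real process on $T = \{1,2,3\}\times[0,1]\times\FF$, with $B_n$ constant in $f$. For finite $\FF_0 \subset \FF$, apply (F2) to the vectors
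$$
U_i = \big( (Y_if)_{f\in\FF_0}, \ (\xi_iY_if)_{f\in\FF_0}, \ \xi_i \big).
$$
It shows that the restriction of $\V_n$ to $f \in \FF_0$ has a tight Gaussian weak limit. The three blocks of $U_i$ are uncorrelated, and the first two have covariances $Pfg - Pf\,Pg$. The three limiting components are thus independent, and the first two have the Kiefer--M\"uller covariance.

\smallskip
\emph{Reduction to a finite class.} Fix $\vep,\eta,b>0$. By (F1) applied to $\G_n$, there is a map $\pi:\FF\to\FF$ with finite range such that the seminorm $\|z\| = \|z - z\circ\pi\|_\FF$ satisfies~(\ref{asym}). Let $\pi$ act on $T$ through the last coordinate. We have $\E\max_{i\le n}|\xi_i| = o(\sqrt n)$, since $\E\max_{i\le n}\xi_i^2 \le x + n\E\{\xi_1^2\1(\xi_1^2>x)\}$ for every $x>0$. Lemma~\ref{maximal} therefore gives
$$
\limsup_{n\to\infty} \E^* \|\V_n - \V_n\circ\pi\|_T \le (12 + 24\|\xi_1\|_{2,1}) \, b .
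$$
Choose $b$ so that the right side is less than $\vep\eta$. By the previous step and (F1), there is a map $\sigma:\pi(T)\to\pi(T)$ with finite range such that $\limsup_n \Pr^*( \|\V_n - \V_n\circ\sigma\|_{\pi(T)} > \vep) < \eta$. By Markov's inequality,
$$
\limsup_{n\to\infty} \Pr^*( \|\V_n - \V_n\circ\sigma\circ\pi\|_T > 2\vep ) < 2\eta .
$$
It follows from (F1) that
\begin{equation}
\label{joint}
(\Z_n,\widetilde\Z_n,B_n) \leadsto (\Z_P,\Z_P',B),
\end{equation}
where $B$ is a Brownian motion and the three limits are tight and independent.

\smallskip
\emph{Estimated centerings.} The norm $\|\cdot\|_\FF$ satisfies~(\ref{asym}) for large $b$. By~(\ref{plain}), there is then a constant $C$ with $\E^*\max_{k\le n}\|S_k\|_\FF \le C\sqrt n$ for all $n$. Let $L_m = \sup_{k\ge m} \|\P_k - P\|_\FF^*$. Since $\P_k - P = S_k/k$, summing over the ranges $2^jm \le k < 2^{j+1}m$ gives
\begin{equation}
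\label{lln}
\E L_m \le \sum_{j\ge0} \frac{C (2^{j+1}m)^{1/2}}{2^jm} \le \frac{5C}{\sqrt m}.
\end{equation}
Now,
$$
\widetilde\Z_n(s) - \widehat\Z_n(s) = B_n(s) (\P_{\ip{ns}} - P)
\qquad\mbox{and}\qquad
\widetilde\Z_n(s) - \widecheck\Z_n(s) = B_n(s) (\P_n - P).
$$
Take $m = \ip{n^{1/4}}$. Separating the cases $\ip{ns} < m$ and $\ip{ns} \ge m$, we see that both differences are bounded, uniformly on $[0,1]\times\FF$, by
$$
\frac{L_1}{\sqrt n} \sum_{i=1}^m |\xi_i| + L_m \sup_{s \in [0,1]} |B_n(s)| .
$$
By~(\ref{lln}), this tends to zero in probability, and the theorem follows from~(\ref{joint}).
\end{proof}

\subsection{Proof of Theorem~\ref{null}}

\begin{proof}
As in \cite{HKQ13}, we use time reversal. Let
$$
R_n = \sup_{s\in[0,1]} \|\widehat\Z_n(s) - \widecheck\Z_n(s)\|_\FF = \max_{1\le k\le n} |B_n(k/n)| \, \|\P_k - \P_n\|_\FF,
$$
and let $R_n'$ be the same quantity with the pairs $(X_i,\xi_i)$, $i \le n$, taken in reverse order. With $k = \ip{ns}$, the definitions give
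$$
\widehat\D_n(s) - \widecheck\D_n(s) = \Big(1-\frac kn\Big) B_n(s) (\P_n - \P_k) - \frac kn \{B_n(1)-B_n(s)\} (\P_n - \P^\star_{n-k}).
$$
Thus, under either hypothesis,
\begin{equation}
\label{reversal}
\sup_{s\in[0,1]} \|\widehat\D_n(s) - \widecheck\D_n(s)\|_\FF \le R_n + R_n' .
\end{equation}
Under $H_0$, $R_n \p 0$ by Theorem~\ref{main}, and hence $R_n' \p 0$ by symmetry. Since $\D_n(s) = \Z_n(s) - \lambda_n(s)\Z_n(1)$ and $\lambda_n(s) \to s$ uniformly, Theorem~\ref{main} and the continuous mapping theorem complete the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{alt}}

\begin{proof}
Put $\Delta = P_1 - P_2$. It belongs to $\ell^\infty(\FF)$, being the difference of $\delta_x - P_2$ and $\delta_x - P_1$. Take two independent i.i.d.\ sequences of pairs (observation, multiplier), with observation laws $P_1$ and $P_2$. Let $(X_i,\xi_i)$ be the $i$th pair of the first sequence if $i \le k^\star$, and of the second otherwise. Define $Y_i$, and then $\V_n = (\Z_n,\widetilde\Z_n,B_n)$, by centering each $\delta_{X_i}$ at its own law. If $\V_n^{(1)}$ and $\V_n^{(2)}$ are the triples formed from the two sequences, then
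$$
\V_n(s) = \V_n^{(1)}(s\wedge t) + \V_n^{(2)}(s) - \V_n^{(2)}(s\wedge t).
$$
By~(\ref{joint}), independence and (F1), the two triples converge jointly, so $\V_n$ has a tight weak limit.

Substituting $\delta_{X_i} = P_2 + Y_i + \1(i\le k^\star)\Delta$ in the definitions gives
\begin{align*}
\D_n(s) &= \Z_n(s) - \lambda_n(s)\Z_n(1) + \sqrt n \, \{ \lambda_n(s\wedge t) - \lambda_n(s)\lambda_n(t) \} \Delta, \\
\widecheck\Z_n(s) &= \widetilde\Z_n(s) + \{ B_n(s\wedge t) - \lambda_n(t) B_n(s) \} \Delta - n^{-1/2} B_n(s) \Z_n(1).
\end{align*}
The first identity proves~(i), as $(s\wedge t) - st = (s\wedge t)\{1-(s\vee t)\}$. The second shows that $\widecheck\Z_n$ has a tight weak limit, which proves~(iii).

For~(ii), observe that $\sup_s\|\widecheck\D_n(s)\|_\FF$ converges weakly and has an almost surely finite cover for each $n$. It is therefore bounded in outer probability, and by~(\ref{reversal}) it remains to consider $R_n$ and $R_n'$. Each $\P_k$ is a convex combination of empirical measures of initial portions of the two segments $X_1,\dots,X_{k^\star}$ and $X_{k^\star+1},\dots,X_n$. Hence $\|\P_k - P_2\|_\FF \le \|\Delta\|_\FF + L + L'$ for all $1 \le k\le n$, where $L$ and $L'$ have the laws of $L_1$ under $P_1$ and $P_2$, respectively. It follows that
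$$
R_n \le 2 ( \|\Delta\|_\FF + L + L' ) \sup_{s\in[0,1]} |B_n(s)|,
$$
which is bounded in probability by~(\ref{lln}). This argument does not depend on the position of the change or on the order of the two laws, so it applies to $R_n'$ as well.
\end{proof}

\end{document}
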